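# THE COST OF BIAS IN TWO-STAGE GRAPH-CONSTRAINED GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies group testing for up to $k$ defectives on a $d$-regular graph with $p$ vertices, when the pools are generated by a random walk with mixing time $M$ and bias $R$. The bias is the ratio of the largest transition probability to the smallest. The existing two-stage guarantee states that $O(kM^2\log(p/k))$ tests suffice whenever $d=\Omega(kM^2R)$. We show that this fails for every fixed $R>1$. There are walks with $M=O(\log p)$ that meet the degree condition and require $\Omega(p/\log^2p)$ tests, even for $k=2$ and with full adaptivity.

Up to a factor $\log p$, the correct worst-case cost is $k\exp(\Theta(\min\{M\log R,\sqrt{M\log p}\,\log R,\log p\}))$, when $k\ge2$, $M$ exceeds a constant, and $k,M,R$ are at most a small power of $p$. On every non-bipartite Ramanujan graph with $d=\Omega(kR^2\log^2p)$ and $d=p^{o(1)}$, the worst walk of bias at most $R=d^{\rho}$ needs $p^{\rho+o(1)}$ tests. Finally, if $d=\Omega(kM^2R^2)$, the unbiased walk on the same graph attains the optimal order $k\log(p/k)$, however slowly it mixes.

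***Index Terms*—** Biased random walks, graph constraints, group testing, lower bounds.

## 1. INTRODUCTION

A pooled test reveals whether a set of items contains a defective one. Identifying up to $k$ defectives among $p$ items takes at least $\log_2\binom pk$ such tests. When the pools are unrestricted, two stages achieve this order: the first leaves at most $2k$ candidates, and the second tests them individually [1].

In a network, a pool may have to be the set of vertices visited by a walk. Cheraghchi et al. [2] show that $O(k^2M^2\log(p/k))$ unbiased random walks suffice in one stage on nearly regular graphs of degree $\Omega(kM^2)$, where $M$ is the mixing time. With arbitrary connected pools, the factor $M^2$ can be removed for defective edges in good edge expanders [3], and fully adaptive testing can be done within a constant factor of the optimum [4].

Sihag, Tajer, and Mitra [5] combine the two-stage scheme of [1] with random-walk pools. Unlike [2], they allow general transition probabilities, whose spread is measured by a ratio $R$. Their Theorem 1, stated there without proof, asserts that $\Theta(kM^2\log(p/k))$ walks suffice on $d$-regular graphs with $d=\Omega(kM^2R)$. Thus the bias enters the degree condition but not the number of tests.

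In this paper, we determine how the number of tests depends on the bias.

- The guarantee of [5] is false as stated, for every fixed $R>1$ (Theorem 1).
- Its factor $M^2$ must be replaced by an exponential one, whose exponent we find up to a constant factor when $k$, $M$ and $R$ are at most a small power of $p$ (Theorem 2).
- Under the degree condition $d=\Omega(kM^2R^2)$, discarding the bias removes the overhead entirely, even if it destroys rapid mixing (Theorem 3).
- On Ramanujan graphs of sufficiently large but subpolynomial degree, we find the exponent asymptotically (Theorem 4 and Corollary 1).

The lower bounds allow any number of stages and any choice of origins and lengths. They do not affect the results of [2].

It is known that bias distorts stationary probabilities. Azar et al. [6] show that a small bias can inflate them polynomially on regular graphs of bounded degree. Haslegrave et al. [7] give examples of polynomial degree, and bound the distortion through mixing times of the unbiased walk. Olesker-Taylor et al. [8] show that mildly varying weights preserve the spectral gap of bounded-degree expanders, and bound how much bias can boost an event. Our constructions use the distance-decaying weights of this line of work. The upper bounds need further ideas, because a useful pool must reach a rarely visited vertex while avoiding frequently visited ones. Moreover, Theorems 2 and 3 assume nothing about the mixing of the unbiased walk.

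## 2. NETWORK MODEL

Let $\mathcal G\triangleq(V,E)$ be a simple, connected, $d$-regular graph with $p$ vertices. The unknown set $\mathcal F$ of defective vertices has size at most $k$, where $2\le k<p/2$. Tests are noiseless.

We write $P$ for the transition matrix of the *unbiased* walk, which moves to a uniformly random neighbor. A reversible transition matrix has *eigenvalue bound* $\mu$ if all its eigenvalues, except for one copy of $1$, have modulus at most $\mu$. A graph has eigenvalue bound $\mu$ if $P$ does. Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. TWO-STAGE GROUP TESTING WITH BIASED WALKS

### 3.1. Test Structure

#### 3.1.1. Random Walk Design

A *walk* $X_0,X_1,\dots$ is given by a transition matrix $\Phi=[\phi_{uv}]$ that is positive exactly on the edges. It is *weighted* if $\phi_{uv}=w_{uv}/w_u$ for symmetric edge weights, where $w_u\triangleq\sum_vw_{uv}$. Let $\nu$ be its stationary distribution and let $\lambda\triangleq\min_v\nu_v$. The following parameters are those of [5].

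**Definition 1.** *The bias of $\Phi$ is $\phi_{\max}/\phi_{\min}$, the ratio of its largest and smallest positive entries. Its mixing time is the least $t_0$ such that $|[\Phi^t]_{uv}-\nu_v|\le\lambda/p$ for all $u,v$ and all $t\ge t_0$. An $(M,R)$-walk has mixing time at most the integer $M$ and bias at most $R$.*

Since $\phi_{\min}\le1/d$, every $(M,R)$-walk satisfies

$$[\Phi^t]_{uv}\le \frac Rd\quad(t\ge1),\qquad \frac{\nu_v}2\le[\Phi^t]_{uv}\le\frac{3\nu_v}2\quad(t\ge M).\tag{1}$$

#### 3.1.2. Test Matrix and Cost

The first stage of [5] runs $m$ independent walks $X_0,\dots,X_{\ell-1}$ from uniform origins. Their vertex sets form the rows of a Boolean matrix $T$.

**Definition 2.** *$T$ is a $(2k,k+1,p)$-selector if every $2k$ of its columns contain at least $k+1$ distinct rows of the identity matrix.*

With such a matrix, at most $2k$ vertices lie in no negative pool [1], and these are tested individually.

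For the lower bounds we allow more. In each test, a *$\Phi$-strategy* chooses an origin, runs a fresh walk with transition matrix $\Phi$, stops it at will, and tests the set of all visited vertices. Its choices may be random and may depend on everything seen so far. Individual tests are walks with no steps.

**Definition 3.** *The cost $m_{\rm sel}(\Phi)$ is the least $m$ for which some $\ell$ makes $T$ a $(2k,k+1,p)$-selector with probability at least $2/3$. The cost $m_{\rm ad}(\Phi)$ is the least $m$ for which some $\Phi$-strategy with at most $m$ tests identifies each $\mathcal F$ with probability at least $2/3$.*

Since $m_{\rm ad}\le m_{\rm sel}+2k$, we bound $m_{\rm ad}$ from below and $m_{\rm sel}$ from above.

### 3.2. Number of Tests

**Theorem 1 (Counterexample).** *For every $R>1$ and $K\ge1$ there is $C'=C'(R,K)$ with the following property. For all large $p_0$ and all $2\le k\le\sqrt{p_0}$, some regular graph with $p\in[p_0,2p_0]$ carries a weighted $(M,R)$-walk $\Phi$ such that*

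$$M\le C'\log p,\qquad d\ge KkM^2R^2,\qquad m_{\rm ad}(\Phi)\ge\frac{p}{C'\log^2p}.$$

Since $p>d$, these walks satisfy both conditions $d=\Omega(kM^2R)$ and $R=O(p/(kM^2))$ of [5, Theorem 1], whatever the implied constants. That theorem would give $O(k\log^3p)$ tests, which no choice of $\ell$ achieves.

To state the correct bound, define

$$\Delta\triangleq\min\left\{M\log R,\ \sqrt{M\log p}\,\log R,\ \log p\right\}.$$

**Theorem 2 (Cost of bias).**

*(a) If $d\ge32kMR$, every $(M,R)$-walk satisfies $m_{\rm sel}\le Ce^{7\Delta}k\log(ep/k)$.*

*(b) Let $p_0$ be large, $M\ge C$, $R\ge1$, and $k,M,R\le p_0^{1/20}$. Some regular graph with $p\in[p_0,2p_0]$ and $d\ge p_0^{1/4}kM^2R^2$ carries a weighted $(M,R)$-walk with $m_{\rm ad}\ge cke^{c\Delta}$.*

Within this range, suppose that $\log p\le M\le p^{o(1)}$. Then a guarantee of $kM^{O(1)}$ tests holds if and only if $\log R=O(\log M/\sqrt{M\log p})$. In particular, the bias must tend to $1$.

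A rapidly mixing biased walk is nevertheless useful, because its existence certifies that the unbiased walk pools well.

**Theorem 3 (Removing the bias).** *Suppose that $\mathcal G$ carries some $(M,R)$-walk and $d\ge4200\,kM^2R^2$. Then $m$ unbiased walks with $\ell=\lfloor p/(16k)\rfloor$ form a $(2k,k+1,p)$-selector with probability at least $1-\epsilon$, provided that*

$$m\ge128\,k\log(ep/k)+64\log(1/\epsilon).$$

This matches the counting bound up to a constant factor. For bounded $R$, the degree condition is that of [5]. On the graphs we construct for Theorem 1, the unbiased walk has mixing time $\Omega(p/(k\log^2p))$. There, the walk that mixes in logarithmic time is barely better than individual testing, while the slowly mixing walk is order-optimal.

## 4. APPLICATION: EXPANDER NETWORKS

We next fix the graph and ask for the worst walk of a given bias.

**Theorem 4 (Expanders).** *Let $\mathcal G$ have eigenvalue bound $\mu\le1/8$. Suppose that $1\le R\le1/(2\mu)$ and $d\ge CkR^2\log^2p$, and set $r\triangleq R/(1+2\mu(R-1))$.*

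*(a) Every walk of bias at most $R$ satisfies*

$$m_{\rm sel}\le CR^6\,k\,(p/k)^{\log R/(2\log(1/\mu))}\log p.$$

*(b) Some weighted walk of bias at most $R$ and mixing time $O(\log p)$ satisfies*

$$m_{\rm ad}\ge cR^{-2}\,k\,(p/k)^{\log r/\log(3d)}.$$

Non-bipartite Ramanujan graphs have eigenvalue bound $\mu=2/\sqrt d$. For them, the degree condition implies the other two hypotheses, as well as $\mu R\le1/\log p$. Hence $(R/r)^{\log p}\le e^2$, and we obtain the following.

**Corollary 1.** *On every non-bipartite Ramanujan graph with $d\ge CkR^2\log^2p$, the maxima of $m_{\rm ad}$ and of $m_{\rm sel}+2k$ over walks of bias at most $R$ lie between*

$$cR^{-2}k\,(p/k)^{\log R/\log(3d)}\quad\text{and}\quad CR^{6}k\,(p/k)^{\log R/\log(d/4)}\log p.$$

*If also $d=p^{o(1)}$ and $R=d^\rho$ for fixed $\rho\in(0,1/2)$, both maxima are $p^{\rho+o(1)}$.*

The restriction $R\le1/(2\mu)$ is sharp up to a logarithmic factor.

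**Proposition 1.** *Let $k=2$, let $p_0$ be large, and let $p_0^{-1/20}\le\mu\le1/8$. Some regular graph with $p\in[p_0,2p_0]$, eigenvalue bound $\mu$, and $d\ge\mu^{-4}\log^8p$ carries an $(M,R)$-walk with*

$$M\le C\log^2p,\qquad R\le C\mu^{-1}\log p,\qquad m_{\rm ad}\ge c\mu^3p/\log^8p.$$

When $\mu=p^{-o(1)}$, every walk of bias at most $1/(2\mu)$ on these graphs needs at most $p^{1/2+o(1)}$ tests. Raising the bias by a factor $O(\log p)$ raises the worst case to $p^{1-o(1)}$.

## 5. PROOFS

### 5.1. Tools

We use the following published facts.

**(F1)** For all large even $N$ and $3\le g\le N^{2/3}$, some simple $g$-regular graph on $N$ vertices has eigenvalue bound $C/\sqrt g$ [9]. For $g=3$, the bound $0.95$ is attainable [10]. We call such a graph a *cubic expander*. Its diameter is $O(\log N)$.

**(F2)** A reversible chain with eigenvalue bound $\theta<1$ satisfies $|[\Phi^t]_{uv}-\nu_v|\le\theta^t/\lambda$. Its mixing time is therefore at most $\lceil\log(p/\lambda^2)/\log(1/\theta)\rceil$. If its conductance is $\eta$, its second largest eigenvalue is at most $1-\eta^2/2$, and its mixing time is at least $1/(4\eta)$ [11].

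**Lemma 1.** *If $d\ge kMR$ and $1\le|S|\le k-1$, every $(M,R)$-walk has $m_{\rm ad}\ge p\,\nu(S)/126$.*

*Proof.* Let $L\triangleq\lceil1/\nu(S)\rceil$ and $x\triangleq L\nu(S)\ge1$. Start the walk anywhere, and let $Z$ count its visits to $S$ at times $M,\dots,M+L-1$. By (1) and the strong Markov property,

$$\mathbb E Z\ge x/2,\qquad \mathbb E[Z\mid Z>0]\le1+MkR/d+3x/2\le7x/2.$$

Thus $\mathbb P(Z>0)\ge1/7$. Since $\nu(S)\le kR/d\le1/M$, the expected hitting time of $S$ from any vertex is at most $7(M+L)\le21/\nu(S)$.

Run a successful strategy with $m$ tests on $\mathcal F=S$, and let $W$ be the union of its negative pools. A negative walk stops before it hits $S$, so $\mathbb E|W|\le21m/\nu(S)$. For $v\notin S$, the run on $S\cup\{v\}$ with the same randomness is identical unless $v\in W$. Hence $\mathbb P(v\in W)\ge1/3$, and $\mathbb E|W|\ge p/6$. ∎

Below, $A$ ranges over sets of $2k$ vertices and $U$ over $k$-subsets of $A$. A pool *serves* $(A,U)$ if it meets $A$ in exactly one vertex and that vertex lies in $U$. If $T$ is not a selector, some pair is served by no row. There are at most $(ep/k)^{2k}$ pairs. So if each row serves each pair with probability at least $q$, then $T$ is a selector with probability at least $1-\epsilon$ once

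$$m\ge q^{-1}\big(2k\log(ep/k)+\log(1/\epsilon)\big).\tag{2}$$

**Lemma 2.** *Let $\Phi$ have bias at most $R$, and let $J\ge1$ be an integer with $d\ge16kJR$. Suppose that, for every $(A,U)$ and every origin,*

$$\mathbb P(X_J\in A)\le\gamma,\qquad \mathbb P(X_1,\dots,X_{J-1}\notin A,\ X_J\in U)\ge\alpha.$$

*Then $m_{\rm sel}\le C(\gamma/\alpha)\,k\log(ep/k)$.*

*Proof.* We may assume that $\gamma\le2kR/d\le1/(8J)$. Take $\ell\triangleq\lfloor1/(4\gamma)\rfloor\ge2J$. From any vertex, the probability of visiting $A$ at some time in $1,\dots,\ell$ is at most $2kJR/d+\ell\gamma\le3/8$. A uniform origin lies in $A$ with probability at most $1/8$.

Fix $J\le t<\ell$. The walk avoids $A$ through time $t-J$ with probability at least $1/2$. Given this, its first visit to $A$ is at time $t$ and in $U$ with probability at least $\alpha$. It then avoids $A$ until the end with probability at least $1/2$. These events are disjoint for different $t$, so $q\ge(\ell-J)\alpha/4\ge\alpha/(64\gamma)$. Apply (2). ∎

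### 5.2. Upper Bounds

**Proof of Theorem 2(a).** If $\Delta=\log p$, take $\ell=1$ and $q=k/p$ in (2). Assume now that $\Delta<\log p$. For an $M$-step path, define

$$L\triangleq\prod_{i=1}^Md\,\phi_{X_{i-1}X_i},\qquad L_*\triangleq\prod_{i=1}^Md\,\phi_{X_iX_{i-1}}.$$

Let $\mathbb P_v$ be the law of the $\Phi$-walk from $v$. We claim that, for every $v$,

$$\nu_v\le2e^{2\Delta}/p,\qquad\mathbb P_v(L>e^{5\Delta}L_*)\le1/p.\tag{3}$$

Let $\mathbb E_0$ denote expectation for the unbiased walk with a uniform origin. By (1), $\nu_v\le(2/p)\,\mathbb E_0[L\mid X_M=v]$. If $\Delta=M\log R$, then (3) follows from $L\le R^M$ and $L/L_*\le R^M$.

Otherwise, $\Delta=\sigma\sqrt{M\log p}$ with $\sigma\triangleq\log R>0$. We use forward and backward martingales, as in probabilistic proofs of the Carne–Varopoulos bound. Under $\mathbb E_0$ and given the past, $\xi\triangleq\log(d\phi_{X_{i-1}X_i})$ lies in an interval of length $\sigma$, and $e^\xi$ has mean $1$. Hoeffding's lemma and Jensen's inequality place the mean of $\xi$ in $[-\sigma^2/8,0]$. A second use of Hoeffding's lemma gives

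$$\mathbb E_0L^{x}\le\exp(M\sigma^2x^2/4)\qquad(|x|\ge1).$$

The same holds for $L_*$, since the unbiased walk is reversible. Put $\tau\triangleq(\log p)/\Delta\ge1$, so that $M\sigma^2\tau^2=\log p$. Jensen's inequality gives

$$\mathbb E_0[L\mid X_M=v]\le(p\,\mathbb E_0L^\tau)^{1/\tau}\le e^{5\Delta/4}.$$

Markov's inequality and Cauchy–Schwarz give

$$\mathbb P_v(L>e^{5\Delta}L_*)\le p\,e^{-5\tau\Delta}\,\mathbb E_0[L^{1+\tau}L_*^{-\tau}]\le p\cdot p^{-5}\cdot p^{5/2}.$$

This proves (3).

Now fix $(A,U)$, an origin $u$, and $v\in U$. Define

$$y_x\triangleq\mathbb P_u(X_M=x;\ X_1,\dots,X_M\notin A),$$

$$z_x\triangleq\mathbb P_v(X_M=x;\ X_1,\dots,X_M\notin A;\ L\le e^{5\Delta}L_*).$$

Their total masses are at least $15/16$ and $15/16-1/p$. Both vectors are dominated by $(1+1/p)\nu$. Hence $\sum_x\min\{y_x,z_x\}\ge1/2$, and $\sum_xy_xz_x\ge1/(4p)$ by Cauchy–Schwarz.

A path counted by $y_x$, followed by the reversal of a path counted by $z_x$, leads from $u$ to $v$ and has no interior vertex in $A$. The reversal has at least $e^{-5\Delta}$ times the probability of the original path. Summing over $v\in U$, we may apply Lemma 2 with $J=2M$ and $\alpha=ke^{-5\Delta}/(4p)$. By (1) and (3), we may take $\gamma=6ke^{2\Delta}/p$. ∎

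**Proof of Theorem 3.** We use the biased walk as a flow of small energy for the unbiased one, in the spirit of Thomson's principle [11]. Let $f_j$ be orthonormal eigenvectors of $P$, with eigenvalues $1=\theta_1>\theta_2\ge\cdots$. On zero-sum vectors, define the norm

$$\|\xi\|_*\triangleq\sup\{\langle\xi,f\rangle:\langle f,(I-P)f\rangle\le1\}=\Big(\sum_{j\ge2}\frac{\langle\xi,f_j\rangle^2}{1-\theta_j}\Big)^{1/2}.$$

Call a probability vector *flat* if its entries are at most $R/d$. The uniform vector and the rows of $P$ are flat, and so is $x\Phi$ for every probability vector $x$. For flat $x$,

$$\langle x\Phi-x,f\rangle^2\le\sum_{u,v}x_u\phi_{uv}(f_v-f_u)^2\le\frac{2R^2}{d}\langle f,(I-P)f\rangle.$$

Thus $\|x\Phi-x\|_*\le R\sqrt{2/d}$.

Let $\delta$ be the diameter of the set of flat vectors in this norm. By (1), $x\Phi^M=(\nu+x')/2$ for some probability vector $x'$. Hence $x\Phi^{M+1}$ is the average of $\nu$ and a flat vector. Applying $M+1$ steps to two flat vectors gives

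$$\delta\le2(M+1)R\sqrt{2/d}+\delta/2,\qquad\text{so}\qquad\delta^2\le128M^2R^2/d.$$

Let $\xi_u$ be row $u$ of $P$ minus the uniform vector. Then $[P^{t+2}]_{uv}=1/p+\langle\xi_u,P^t\xi_v\rangle$. For $j\ge2$, every partial sum of $\sum_t\theta_j^t$ has modulus at most $2/(1-\theta_j)$. By Cauchy–Schwarz, for all $u,v$,

$$\sum_{t=1}^{\ell-1}[P^t]_{uv}\le\frac1d+\frac\ell p+2\delta^2\le\frac1{8k}.$$

The unbiased walk from a uniform origin is stationary and reversible. Given $X_t\in U$, its expected number of visits to $A$ at other times is therefore at most $2\cdot2k/(8k)=1/2$. Summing over $t$ gives $q\ge\ell k/(2p)\ge1/64$. Apply (2). ∎

**Proof of Theorem 4(a).** Put $a\triangleq d\phi_{\min}$ and $b\triangleq d\phi_{\max}$. Then $aP\le\Phi\le bP$ entrywise, and $b\le b/a\le R$. For any probability vector $x$,

$$\|x\Phi\|_2\le R\|xP\|_2\le R/\sqrt p+\|x\|_2/2.$$

After $t_0\triangleq\lceil\log_2p\rceil$ steps from any origin, the distribution thus has norm at most $3R/\sqrt p$.

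Let $t$ be the least integer with $\mu^t\le\sqrt{k/p}/(24R)$, and put $J\triangleq t_0+t$. Since $\mu\le1/(2R)$, we have $t\le\log(p/k)/(2\log(1/\mu))+6$ and $J=O(\log p)$. First,

$$\mathbb P(X_J\in A)\le b^t\Big(\frac{2k}p+\frac{3R}{\sqrt p}\,\mu^t\sqrt{2k}\Big)\le\frac{3b^tk}p.$$

Next, let $y_x\triangleq\mathbb P(X_{t_0}=x;\ X_1,\dots,X_{t_0}\notin A)$. This vector has mass at least $1/2$ and norm at most $3R/\sqrt p$. Let $z_x$ be the probability that the *unbiased* walk from $x$ avoids $A$ at times $0,\dots,t-1$ and is in $U$ at time $t$. Put $g\triangleq P^t\mathbf 1_U\ge z$. Reversing paths shows that $\sum_x(g_x-z_x)\le2k^2t/d$. Pointwise,

$$(k/p-z)_+\le|k/p-g|+\min\{k/p,\ g-z\}.$$

By the degree condition, it follows that

$$\|(k/p-z)_+\|_2\le\mu^t\sqrt k+\frac k{\sqrt p}\sqrt{\frac{2kt}d}\le\frac k{12R\sqrt p}.$$

Therefore $\langle y,z\rangle\ge k/(2p)-k/(4p)$. Lemma 2 applies with $\alpha=a^tk/(4p)$ and $\gamma=3b^tk/p$, and $\gamma/\alpha\le12R^t$. ∎

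### 5.3. Constructions

Both constructions use weights

$$w_{uv}\triangleq r^{-\min\{h(u),h(v)\}},\tag{4}$$

where $r\ge1$ and the integer height $h$ changes by at most $1$ along each edge. If $u$ has degree $d$ and $j$ neighbors of smaller height, then $w_u=r^{-h(u)}Z_u$, where $Z_u\triangleq d+(r-1)j$. Its transition probabilities are $1/Z_u$ and $r/Z_u$.

**Lemma 3.** *Let $\mathcal G$ have eigenvalue bound $\mu\le1/8$, let $1\le R\le1/(2\mu)$, and let $r$ be as in Theorem 4. Let $1\le|S|\le k'$ and $D\triangleq\max\{0,\lfloor\log(p/k')/\log(3d)\rfloor-1\}$. Then $r\ge\sqrt R$, and some weighted walk has bias at most $R$, eigenvalue bound $\mu^{1/3}$, $\lambda\ge1/(2p^2)$, and $p\nu_v\ge r^D/4$ for all $v\in S$.*

*Proof.* We have $2\mu(\sqrt R+1)\le\sqrt{2\mu}+2\mu\le1$. Hence $1+2\mu(R-1)\le\sqrt R$ and $r\ge\sqrt R$. If $D=0$, take the unbiased walk. Assume that $D\ge1$. The adjacency matrix has an eigenvalue at most $-1$, so $\mu\ge1/d$ and $r\le d$.

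*Heights.* To *close* a set $X$, repeatedly add any vertex with more than $2\mu d$ neighbors in the current set. If $2|X|\le\mu p$, the closure has fewer than $2|X|$ vertices. Otherwise, some set $Y$ of size $2|X|$ would span more than $\mu d|Y|$ edges, whereas the eigenvalue bound allows at most $d|Y|(|Y|/p+\mu)/2\le\mu d|Y|$.

Let $B_0$ be the closure of $S$. Let $B_i$ be the closure of $B_{i-1}$ together with its neighbors. By induction,

$$|B_i|\le2k'(3d)^i\le p/d\le\mu p\qquad(i\le D).$$

Let $h(v)$ be the least $i<D$ with $v\in B_i$, or $D$ if there is none, and use (4). Each vertex has at most $2\mu d$ lower neighbors. Hence $d\le Z_u\le dR/r\le2d$, and the bias is at most $R$.

*Stationary distribution.* We have

$$\sum_ur^{-h(u)}\le pr^{-D}+\sum_{i<D}2k'(3d/r)^i\le2pr^{-D}.$$

Thus $p\nu_v\ge r^D/4$ on $S$. Also $\lambda\ge r^{-D}/(2p)\ge1/(2p^2)$.

*Eigenvalues.* Let $P'$ retain the entries of $P$ on edges that change height. These edges lie inside $B_D$, so $\|P'\|\le|B_D|/p+\mu\le2\mu$. With $Z\triangleq\operatorname{diag}(Z_u)$, the matrix $\Phi$ is similar to the symmetric matrix

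$$d\,Z^{-1/2}\big(P+(\sqrt r-1)P'\big)Z^{-1/2}.$$

In operator norm, this is within $\mu+2\mu(\sqrt r-1)\le\sqrt{2\mu}\le\mu^{1/3}$ of a rank-one matrix. ∎

**Blow-ups.** Consider a weighted $g$-regular graph on $N$ vertices, with at most one loop per vertex and each loop counted once. Suppose that its walk has stationary distribution $\psi$ and eigenvalue bound $\theta<1$. For $n\ge3$, its *blow-up* is the tensor product with $K_n$: the vertices $(x,i)$ and $(y,j)$ are joined, with weight $w_{xy}$, when $x\sim y$ and $i\ne j$.

The blow-up is simple, with $p=Nn$ and $d=g(n-1)$. Its walk has the same bias, stationary probabilities $\psi_x/n$, and eigenvalue bound $\max\{\theta,1/(n-1)\}$. If $n\ge k$ and $d\ge kMR$, then applying Lemma 1 to $k-1$ copies of a vertex $o$ gives

$$m_{\rm ad}\ge ckN\psi_o.\tag{5}$$

**Subdivisions.** Let $H$ be a connected cubic graph with $N_1$ vertices and diameter $O(\log N_1)$, and let $s\ge2$. Form $H_s$ by replacing each edge with a path of $s$ edges and adding a loop at each new vertex. Then $H_s$ is $3$-regular and has $N\in[sN_1,2sN_1]$ vertices. Let $h$ be the distance from an original vertex $o$, and use (4) with $1\le r\le4^{1/s}\le2$. Since $3\le Z_x\le3r$, the bias is at most $r^2$.

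**Lemma 4.** *There is an absolute constant $c_0\in(0,\log2)$ such that the following hold.*

*(i) If $r=4^{1/s}$, then $\psi_o\ge c/s$.*

*(ii) If $H$ is a cubic expander and $s\log r\le c_0$, then $N\psi_o\ge cN_1^{(s\log r)/2}$.*

*In both cases, the walk has eigenvalue bound $1-c/s^2$, and every blow-up has $\log(1/\lambda)\le C\log p$ and mixing time at most $Cs^2\log p$.*

*Proof.* Since $r^{\max h}\le4^{\operatorname{diam}(H)+1}$, we have $\log(1/\lambda)\le C\log p$. By (F2), the mixing bound will follow from the eigenvalue bound.

Every new vertex $y$ has a loop. Every original vertex $x$ has a new neighbor $y$, and $f_x^2\le2(f_x+f_y)^2+2f_y^2$. Weights of adjacent edges differ by a factor at most $2$. Hence $\sum_{x,y}w_{xy}(f_x+f_y)^2\ge c\sum_xw_xf_x^2$, and all eigenvalues are at least $-1+c$. It remains to bound $\psi_o$ and the second largest eigenvalue.

(i) In a breadth-first tree rooted at $o$, a vertex has at most $3\cdot2^{i/s}$ descendants $i$ levels below it. The subtree at $x$ therefore has total vertex weight at most

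$$18\,r^{-h(x)}\sum_{i\ge0}2^{-i/s}\le Cs\,r^{-h(x)}.$$

Taking $x=o$ gives $\psi_o\ge c/s$. A set $Y\not\ni o$ is covered by the subtrees at those $x\in Y$ whose parent is outside $Y$. The edge from such an $x$ to its parent has weight at least $r^{-h(x)}$. So the conductance is at least $c/s$, and (F2) applies.

(ii) Let $j\triangleq\lfloor\frac12\log_2N_1\rfloor$. At most $3s\sqrt{N_1}$ vertices have height below $js$, and $r^{js}\le\sqrt{N_1}$. Hence $\sum_xr^{-h(x)}\le4Nr^{-js}$, which gives the bound on $\psi_o$.

Suppose that $F$ sums to zero over the original vertices. Let $\mathcal E(F)$ be the sum of $(F_x-F_y)^2$ over the edges of $H_s$. The spectral gap of $H$ and Cauchy–Schwarz along each subdivided edge give $\sum_{x\in V(H)}F_x^2\le Cs\,\mathcal E(F)$. Comparing each new vertex with an end of its path then gives

$$\sum_xF_x^2\le Cs^2\mathcal E(F).\tag{6}$$

Write $F_x=r^{-h(x)/2}f_x$. The identity

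$$F_x-F_y=r^{-h(y)/2}(f_x-f_y)+F_x\big(1-r^{(h(x)-h(y))/2}\big)$$

implies that

$$\mathcal E(F)\le2\sum_{\{x,y\}}w_{xy}(f_x-f_y)^2+C(\log r)^2\sum_xF_x^2.$$

For small $c_0$, the last term is absorbed into the left side of (6). Thus $\sum_xw_xf_x^2\le Cs^2\sum_{\{x,y\}}w_{xy}(f_x-f_y)^2$ on a subspace of codimension one. By Courant–Fischer, the second largest eigenvalue is at most $1-c/s^2$. ∎

### 5.4. Lower Bounds

**Proof of Theorem 1.** Fix $s\ge2$ with $16^{1/s}\le R$. To form $H$, take two copies of a cubic expander, subdivide one edge in each, and join the two new vertices. Apply Lemma 4(i), and blow up with $n\triangleq\lceil C''k\log^2p_0\rceil$. Choose the size of $H$ so that $p\in[p_0,2p_0]$.

The bound $M\le Cs^2\log p$ does not depend on $C''$. Hence $d\ge KkM^2R^2$ for a large enough $C''=C''(R,K)$. By (5), $m_{\rm ad}\ge ckp/(ns)$, as required.

The bridge of $H$ gives the unbiased walk conductance $O(1/N)$. By (F2), its mixing time is $\Omega(p/(k\log^2p))$, as stated after Theorem 3. ∎

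**Proof of Theorem 2(b).** We construct a graph on $N\le\sqrt{p_0}$ vertices and blow it up with $n\triangleq\lceil p_0/N\rceil$. Then $p\in[p_0,2p_0]$ and $d\ge\sqrt{p_0}\ge p_0^{1/4}kM^2R^2$. By (5), it suffices to obtain an $(M,R)$-walk with $N\psi_o\ge ce^{c\Delta}$. Let $C_1$ be a large constant.

*Case $M\ge4C_1\log p_0$.* Apply Lemma 4(ii) with

$$N_1=\Theta(p_0^{1/4}),\qquad s=\Big\lfloor\sqrt{M/(C_1\log p_0)}\Big\rfloor,\qquad\log r=\min\{\tfrac12\log R,\ c_0/s\}.$$

The bias is at most $R$, and the mixing time is at most $Cs^2\log p\le M$. Moreover,

$$s\log r\,\log N_1\ge c\min\{\sqrt{M\log p}\,\log R,\ \log p\}\ge c\Delta.$$

*Case $M<4C_1\log p_0$.* Take an even $N\in[\sqrt{p_0}/2,\sqrt{p_0}]$ and $g\triangleq\lceil p_0^{C_2/M}\rceil$, where $C_2$ is large compared with $C_1$. Then $g$ exceeds a large constant. The hypothesis $M\ge C$, with $C$ large compared with $C_2$, gives $3g\le N^{1/4}$. By (F1), some $g$-regular graph on $N$ vertices has eigenvalue bound $\mu\triangleq g^{-1/3}\le1/8$.

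Apply Lemma 3 to it with $S=\{o\}$, $k'=1$, and bias $R'\triangleq\min\{R,1/(2\mu)\}$. The blow-up has eigenvalue bound $g^{-1/9}$ and $\lambda\ge p^{-2}$. By (F2), its mixing time is at most $\lceil45\log p/\log g\rceil\le M$. Finally, $D\ge cM$ and $r\ge\sqrt{R'}$, so

$$D\log r\ge c\min\{M\log R,\ \log p\}\ge c\Delta.\qquad∎$$

**Proof of Theorem 4(b).** Apply Lemma 3 with $|S|=k-1$ and $k'=k$. By (F2), the mixing time is $O(\log p)$, so Lemma 1 applies. It gives $m_{\rm ad}\ge ckr^D$, and $D\ge\log(p/k)/\log(3d)-2$. ∎

**Proof of Proposition 1.** Set $g\triangleq\lceil\mu^{-2}\log^4(2p_0)\rceil$ and $n\triangleq2\lfloor\mu g^2/12\rfloor$. Take the weighted graph $H_2$ of Lemma 4(i), with $N$ even and $p=Nn\in[p_0,2p_0]$. Since $g\le\min\{n,N\}^{2/3}$, (F1) provides $g$-regular graphs $X$ on $V(H_2)$ and $Y$ on $\{1,\dots,n\}$, both with eigenvalue bound $\mu/2$.

Let $\bar Y$ be the complement of $Y$. Let $\mathcal G$ be the union of the edge-disjoint tensor products $H_2\times\bar Y$ and $X\times Y$. The first has degree at most $3n\le\mu g^2/2$. The second has degree $g^2$ and eigenvalue bound $\mu/2$. Hence $\mathcal G$ has eigenvalue bound $\mu$ and degree at least $g^2$.

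Let $\Phi_1$ be the weighted walk on $H_2\times\bar Y$, with stationary distribution $\nu'$. The graph $\bar Y$ has eigenvalue bound $(g+1)/(n-1-g)\le1/2$. As for a blow-up, $\Phi_1$ has mixing time $M_1=O(\log p)$, and $\min_v\nu'_v\ge p^{-C}$. Let $P_2$ be the unbiased walk on $X\times Y$, and define

$$\Phi\triangleq\Big(1-\frac1{2M_1}\Big)\Phi_1+\frac1{2M_1}P_2.$$

Its bias is $O(M_1g^2/n)=O(\mu^{-1}\log p)$. Since $\Phi^{M_1}\ge\Phi_1^{M_1}/2$ entrywise, every row of $\Phi^{M_1}$ dominates $\nu'/4$. Hence $\nu\ge\nu'/4$, and total variation distances contract by a factor $3/4$ every $M_1$ steps. The mixing time is therefore $O(\log^2p)$. Applying Lemma 1 to one copy of $o$ gives $m_{\rm ad}\ge cp/n\ge c\mu^3p/\log^8p$. ∎

## 6. CONCLUSIONS

We have shown that rapid mixing and large degree do not make a biased walk a good pooling design: any fixed bias $R>1$ can force a nearly linear number of tests. In the range of Theorem 2, the worst-case cost is $ke^{\Theta(\Delta)}$ up to a logarithmic factor. The constant in this exponent remains open, whereas the exponent in Corollary 1 is asymptotically exact. When $d=\Omega(kM^2R^2)$, the loss is due to the walk alone, since the unbiased walk on the same graph attains the unconstrained order $k\log(p/k)$.
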